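\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\by}[2]{\overset{\text{(#1)}}{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Shampoo's Projection Is as Hard as Semidefinite Programming,\\ but Easy to Replace}
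\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jiang} and \citet{kovalev} designed variants of One-sided Shampoo that avoid its quadratic projection onto the spectral-norm ball, because no cheap way to compute this projection is known. We show that the obstacle is inherent. Every bounded semidefinite feasibility problem reduces to \emph{a single projection}, with a polynomial loss in accuracy and, for linear programs and the MaxCut relaxation, a linear increase in dimension. As a consequence, polylogarithmically many matrix operations cannot approximate the projection unless $\mathsf{PSPACE}=\mathsf{EXP}$, and, unconditionally, no finite formula in eigendecompositions of subexponential order computes it. We then show that the property of the projection used in regret analysis is much easier to obtain. A feasible point that is no farther than the input from any point of the ball, up to an error $\epsilon$, can be found with $\cO(\log^3(1/\epsilon))$ eigendecompositions, \emph{for any dimension and any condition number}. This gives a feasible One-sided Shampoo with polylogarithmic overhead, which also competes with moving comparators.
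\end{abstract}

\section{Introduction}

Matrix optimizers such as Shampoo \citep{gupta}, One-sided Shampoo \citep{xie,an}, and Muon \citep{jordan} are tied to the spectral norm in the way that AdaGrad \citep{duchi} is tied to the infinity norm. To keep its iterates in the ball $\cB=\{Y\in\R^{m\times n}:\op{Y}\le1\}$, One-sided Shampoo ends every iteration with the step
\begin{equation}\label{eq:proj}
\proj_Q(X)=\argmin_{Y\in\cB}\ \ip{Y-X}{Q(Y-X)},
\end{equation}
where $Q\succ0$ is the current $m\times m$ preconditioner. The corresponding step of AdaGrad is entrywise clipping. This paper studies the complexity of \eqref{eq:proj}.

\textbf{The cost of the projection.}
Two special cases are easy. For $Q=I$, one clips the singular values. For $n=1$, we have a trust-region subproblem, which reduces to an eigenproblem of order $2m$ \citep{adachi}. In general, only iterative solvers are available. Accelerated projected gradient descent takes $\cO(\sqrt\kappa\log(1/\epsilon))$ SVDs, where $\kappa$ is the condition number of $Q$. The iteration bounds of Frank--Wolfe and interior-point methods are polynomial in $1/\epsilon$ and in the dimension, respectively. This cost led \citet{jiang} to the projection-free method Leon, which \citet{kovalev} then accelerated. \citet{zhang} meet a two-sided version of \eqref{eq:proj} and use a few Frank--Wolfe steps.

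The projection is said to have no closed form, but we know of no proof of this and of no complexity lower bound. Nor is hardness evident. The problem is specified by just two matrices and is orthogonally equivariant, like the polar decomposition and the matrix geometric mean, both of which have very fast iterations.

\begin{question}\label{q1}
Can the projection \eqref{eq:proj} be computed by a formula in matrix decompositions, or at least approximated with polylogarithmically many matrix operations?
\end{question}

\textbf{What the projection is used for.}
The regret analysis of One-sided Shampoo does not use the fact that $\proj_Q(X)$ is the nearest feasible point. It uses only that this point is feasible and is no farther than $X$ from any comparator. This is the Fej\'er property from the theory of feasibility problems \citep{motzkin,bauschke}. \citet{garber} exploited it in projection-free online learning, with a number of oracle calls that is polynomial in the inverse tolerance. A cheap way to obtain it would let us keep the original algorithm, along with guarantees that Leon lacks, such as regret against moving comparators.

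\begin{question}\label{q2}
Can a feasible point with the Fej\'er property be computed at a cost that is polylogarithmic in the accuracy and does not depend on the conditioning of $Q$?
\end{question}

\textbf{Summary of contributions.}
We answer Question~\ref{q1} negatively and Question~\ref{q2} positively.
\begin{enumerate}[label=\bf(\roman*),itemsep=0pt]
\item We reduce bounded semidefinite feasibility problems to one instance of \eqref{eq:proj}, in which $Q$ is diagonal with eight distinct eigenvalues (Theorem~\ref{thm:universal}). Such instances occur as early as the second iteration of One-sided Shampoo.
\item We deduce that polylogarithmic methods for \eqref{eq:proj} do not exist unless $\mathsf{PSPACE}=\mathsf{EXP}$ (Theorem~\ref{thm:complexity}). Under the same hypothesis, the accelerated rate of \citet{kovalev} has no linearly convergent counterpart for strongly convex objectives. We also prove, with no hypothesis, that \eqref{eq:proj} has no closed form (Theorem~\ref{thm:galois}).
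\item We compute approximate Fej\'er points with $\cO(\log^3(1/\epsilon))$ eigendecompositions, or $\cO(\log^2(1/\epsilon))$ with randomization (Theorem~\ref{thm:fejer}). To our knowledge, all earlier bounds are polynomial in $\kappa$, $1/\epsilon$, or the dimension. We extend the result to two-sided preconditioners and apply it to dynamic regret.
\end{enumerate}

\textbf{Notation.}
We write $\ip{A}{B}=\tr(A^\top B)$, $\|\cdot\|$ for the Frobenius norm, $\op{\cdot}$ for the spectral norm, and $\|X\|_Q=\|Q^{1/2}X\|$. For symmetric $H$, $[H]_+$ is its positive part and $\{H>0\}$ is the orthogonal projector onto the range of $[H]_+$. The symbol $\Diag$ forms diagonal or block-diagonal matrices, $[A;B]$ stacks $A$ above $B$, and $P_{[ij]}$ is a block of a partitioned matrix $P$.

\section{Preliminaries}\label{sec:pre}

Given gradients $G_k\in\R^{m\times n}$, a stepsize $\eta>0$, and $X_0=0$, One-sided Shampoo performs the update
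\begin{equation}\label{eq:shampoo}
Q_k=\Big(\delta^2I+\sum_{i=0}^kG_iG_i^\top\Big)^{1/2},\qquad
X_{k+1}=\proj_{Q_k}\big(X_k-\eta Q_k^{-1}G_k\big).
\end{equation}
We compare two ways of relaxing the last step.

\begin{definition}\label{def:approx}
Let $\epsilon\in[0,1]$. A point $Y\in\cB$ is called
\begin{enumerate}[label=\bf(\roman*),itemsep=0pt]
\item an $\epsilon$-projection of $X$ if $\|Y-X\|_Q\le\|U-X\|_Q+\epsilon\|X\|_Q$ for all $U\in\cB$;
\item an $\epsilon$-Fej\'er point of $X$ if $\|Y-U\|_Q\le\|X-U\|_Q+\epsilon\|X\|_Q$ for all $U\in\cB$.
\end{enumerate}
\end{definition}

The point $Y^*=\proj_Q(X)$ has both properties with $\epsilon=0$. By the Pythagorean inequality and $\|Y^*-X\|_Q\le\|X\|_Q$, every $\epsilon$-projection $Y$ satisfies
\begin{equation}\label{eq:close}
\|Y-Y^*\|_Q^2\le\|Y-X\|_Q^2-\|Y^*-X\|_Q^2\le3\epsilon\|X\|_Q^2.
\end{equation}

For complexity statements, an instance consists of rational $X$, $Q^{1/2}$, and $\epsilon>0$. Its \emph{magnitude} $\cN$ is the largest of $2$, $m$, $n$, $\kappa$, and the absolute values of all numerators and denominators. In particular, $\cN\ge1/\epsilon$.

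\begin{definition}\label{def:polylog}
A deterministic method is called polylogarithmic if it uses $\log^{\cO(1)}\cN$ bits of work space, with read-only input and write-only output.
\end{definition}

This class is deliberately broad. It contains every uniform program that performs $\log^{\cO(1)}\cN$ sums, products, inversions, block operations, and entrywise comparisons on matrices of order $\cN^{\cO(1)}$, even in exact arithmetic. Indeed, all intermediate results then have length $\exp(\log^{\cO(1)}\cN)$, each operation needs space polylogarithmic in that length \citep{borodin,cook}, and space adds up under composition. Hence the class covers programs that compute polylogarithmically many polar factors, matrix roots, or matrix signs by Newton--Schulz-type iterations of polylogarithmic length.

\section{Hardness of the Projection}\label{sec:hard}

\subsection{Semidefinite Programs and Their Normal Form}

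We consider feasibility problems of the form
\begin{equation}\label{eq:sdp}
\text{find}\quad y\in[-1,1]^d\quad\text{such that}\quad Ay=b,\qquad M+C^\top\Diag(y)C\succeq0,
\end{equation}
where $A,C,M\in\R^{d\times d}$, $M$ is symmetric, and $b\in\R^d$. Let $\Gamma\ge2$ be an integer that bounds $d$ and the absolute values of all entries of the data. We call $y$ \emph{$\xi$-feasible} if $\|y\|_\infty\le1+\xi$, $\|Ay-b\|\le\xi$, and $M+C^\top\Diag(y)C\succeq-\xi I$.

Every constraint $M_0+\sum_ix_iM_i\succeq0$ on bounded variables can be written as \eqref{eq:sdp}. To do so, expand $\sum_ix_iM_i=\sum_lz_lv_lv_l^\top$ with $v_l\in\{e_a,e_a\pm e_b\}$, tie $z$ to $x$ by linear equations, rescale, and pad with zeros. The resulting $d$ is linear in the number of variables, the order of the matrices, and the number of nonzero entries of $M_1,M_2,\dots$. Linear objectives are handled by bisection. Dense linear programs with $d$ variables and constraints, and the dual MaxCut relaxation on $d$ vertices, fit into size $\cO(d)$.

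Our first step turns \eqref{eq:sdp} into the search for a positive semidefinite matrix with a prescribed kernel condition and prescribed diagonal blocks. The number of blocks must be constant for the later loss in accuracy to be polynomial. Packing many linear conditions into a few block matrices is a familiar device from classification problems in linear algebra \citep{gelfand}.

\begin{lemma}\label{lem:normal}
There is a universal constant $c_0$ with the following property. From the data of \eqref{eq:sdp}, a constant number of matrix products and block operations produce a symmetric matrix $\Sigma=\Diag(\Sigma_1,\dots,\Sigma_8)$ of order $m=25d+1$, with $\Sigma_1=\Sigma_2=I_{4d}$, and a matrix $N$ with $m$ rows, such that $\|\Sigma\|,\|N\|\le\Gamma^{c_0}$ and:
\begin{enumerate}[label=\bf(\roman*),itemsep=0pt]
\item If \eqref{eq:sdp} is feasible, then the following system has a solution:
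\begin{equation}\label{eq:normal}
P\succeq0,\qquad PN=0,\qquad P_{[jj]}=\Sigma_j\quad(j=1,\dots,8).
\end{equation}
\item If $P\succeq0$, $\|PN\|\le\zeta$, and $\|P_{[jj]}-\Sigma_j\|\le\zeta$ for all $j$, then the vector $(P_{i,4d+i})_{i=1}^d$ is $\Gamma^{c_0}\zeta$-feasible.
\end{enumerate}
\end{lemma}

\subsection{Reduction to a Single Projection}

For $t>1$, we define the following instance of \eqref{eq:proj}, partitioned in the same way as $\Sigma$:
\begin{equation}\label{eq:instance}
D=\Diag(t^4I,t^5I,\dots,t^{11}I),\qquad Q=D^4,\qquad X=I-\tfrac12D^{-1}\Sigma D^{-1}+D^{-3}NN^\top D.
\end{equation}
The idea is as follows. Near the identity, the ball looks like the cone $\{I-W:W+W^\top\succeq0\}$. Unlike the ball, this cone is preserved by all congruences of $W$. A congruence converts the one-sided weight $Q$ into the weights $t^{2(i-j)}$ on the blocks $W_{[ij]}$. For large $t$, the objective therefore pins the blocks below and on the diagonal, while the blocks above the diagonal feel only a linear cost. Those blocks are enough to produce any off-diagonal part of $P=W+W^\top$. Lemma~\ref{lem:key} makes this precise.

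\begin{lemma}\label{lem:key}
Let $\beta\ge\max\{m,\sqrt m\|\Sigma\|,\|N\|^2\}$ and $t\ge2\beta$. Suppose that \eqref{eq:normal} has a solution, and let $Y^*=\proj_Q(X)$ for the instance \eqref{eq:instance}. Then $P=D(2I-Y^*-Y^{*\top})D$ satisfies
\[
P\succeq0,\qquad\|PN\|\le4\beta^2/t,\qquad\|P_{[jj]}-\Sigma_j\|\le4\beta^2/t\quad(j=1,\dots,8).
\]
\end{lemma}

Combining the two lemmas gives our first main result.

\begin{theorem}\label{thm:universal}
There is a universal constant $c$ such that, for every problem \eqref{eq:sdp}, every $\xi\in(0,1)$, and every $t\ge\Gamma^c/\xi$, the instance \eqref{eq:instance} has the following properties:
\begin{enumerate}[label=\bf(\roman*),itemsep=0pt]
\item $m=n=25d+1$, $\kappa=t^{28}$, and $\op{X-I}\le\xi$.
\item If \eqref{eq:sdp} is feasible and $Y$ is any $t^{-48}$-projection of $X$, then the vector
\begin{equation}\label{eq:readout}
y_i=-t^9\,(Y_{i,4d+i}+Y_{4d+i,i}),\qquad i=1,\dots,d,
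\end{equation}
is $\xi$-feasible.
\end{enumerate}
\end{theorem}

Since \eqref{eq:proj} is itself a semidefinite program, it is complete for this class of problems. We have not optimized the exponents. Their size means that the theorem describes the high-accuracy regime.

\textbf{The hard instances occur in Shampoo.}
Take $\delta=0$, $\eta=1$, $G_1=Q(I-X)$, and $G_0=-(Q^2-G_1G_1^\top)^{1/2}$ in \eqref{eq:shampoo}. The matrix under the root is positive definite because $\op{X-I}<1$. Then $X_1=I$, $Q_1=Q$, and $X_2=\proj_Q(X)$.

\textbf{The semidefinite Procrustes problem.}
The proof of Lemma~\ref{lem:key} applies to every closed convex set between $\cB$ and $\{Y:Y+Y^\top\preceq2I\}$. By Moreau's decomposition, the projection onto the latter set is $X-Q^{-1}\Lambda^*$, where $\Lambda^*$ minimizes $\|Q^{-1/2}\Lambda-Q^{1/2}(X-I)\|$ over $\Lambda\succeq0$. Hence this classical least-squares problem \citep{allwright,gillis} also encodes every problem \eqref{eq:sdp}.

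\subsection{Application to Complexity and Closed Forms}

\textbf{Complexity.}
The usual $\mathsf{P}$-hardness of linear programming \citep{dobkin} needs exponentially small errors, so it does not exclude a cost of $\log^{\cO(1)}(1/\epsilon)$. To exclude this, we use the linear programs that arise from the no-signaling proofs of \citet{krr}. The use of these proofs for space lower bounds in linear programming is due to \citet{krregev}.

\begin{theorem}\label{thm:complexity}
The following statements hold even for diagonal $Q$ with eight distinct eigenvalues and $\op{X}\le2$:
\begin{enumerate}[label=\bf(\roman*),itemsep=0pt]
\item If a polylogarithmic method computes $\epsilon$-projections, then $\mathsf{PSPACE}=\mathsf{EXP}$.
\item Given rational $X,Q$ and indices $i,j$, deciding the sign of $Y^*_{ij}+Y^*_{ji}$, where $Y^*=\proj_Q(X)$, is $\mathsf{P}$-hard under logarithmic-space reductions.
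\end{enumerate}
\end{theorem}

\textbf{A limit of projection-free methods.}
\citet{kovalev} attains the rate $\cO(1/K^2)$ over $\cB$ for convex functions that are smooth in a norm $\|\cdot\|_Q$. One would expect strong convexity in the same norm to yield a linear rate. However, $f(Y)=\frac12\|Y-X\|_Q^2$ has condition number one in this norm, and any $Y\in\cB$ with $f(Y)-f^*\le\epsilon^2(f(0)-f^*)$ is an $\epsilon$-projection. Thus, unless $\mathsf{PSPACE}=\mathsf{EXP}$, no deterministic method with polylogarithmically many matrix operations per iteration converges linearly at a rate that depends only on this condition number. This is true even when $Q$ is known.

\textbf{Closed forms.}
Call a number \emph{$r$-solvable} if it lies in a finite tower of field extensions of $\QQ$ in which each step adjoins either a radical or a root of a polynomial of degree at most $r$. This covers any finite sequence of arithmetic operations, eigendecompositions, SVDs, polar factors, and rational powers, applied to matrices of order at most $r$ and starting from rational data. Galois-theoretic obstructions in optimization go back to \citet{bajaj}, and \citet{nie} studied the algebraic degree of generic semidefinite programs. Theorem~\ref{thm:universal} lets us prove such an obstruction for the special problem \eqref{eq:proj}.

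\begin{theorem}\label{thm:galois}
For every integer $s\ge3$, there are rational square matrices $X$ and $Q\succ0$ of order $\cO(s)$ such that some entry of $\proj_Q(X)$ is not $r$-solvable for any $r<2^s$.
\end{theorem}

\section{A Polylogarithmic Replacement for the Projection}\label{sec:easy}

\subsection{An Error Bound from Spectral Thresholds}

In the variable $Z=Q^{1/2}X$, the norm $\|\cdot\|_Q$ becomes the Frobenius norm and $\cB$ becomes the set $\cE=\{V:VV^\top\preceq Q\}$. Let $\dist(Z)$ be the Frobenius distance from $Z$ to $\cE$. We measure infeasibility at a scale $s\in(0,1)$ by
\begin{equation}\label{eq:excess}
H_Z(s)=ZZ^\top-\frac{Q}{1-s},\qquad e_Z(s)=\tr[H_Z(s)]_+.
\end{equation}
Shrinking $Z$ on the positive eigenspace of $H_Z(s)$ brings it closer to all of $\cE$ at once.

\begin{lemma}\label{lem:step}
For all $s\in(0,1)$, $0\preceq\Pi\preceq I$, and $V\in\cE$, we have
\[
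\|(I-s\Pi)Z-V\|^2\le\|Z-V\|^2-s\ip{\Pi}{H_Z(s)}.
\]
For $\Pi=\{H_Z(s)>0\}$, the subtracted term equals $s\,e_Z(s)$.
\end{lemma}

The key fact is that these gains, summed over dyadic scales, account for the whole squared distance. No factor depending on $Q$ is lost.

\begin{lemma}\label{lem:error}
For every $Z$ and every integer $J\ge1$, we have
\[
\dist^2(Z)\le\int_0^1e_Z(s)\,\mathrm{d}s\le\sum_{j=1}^J2^{-j}e_Z(2^{-j})+2^{-J}\|Z\|^2.
\]
\end{lemma}

The proof passes to the eigenbasis of the optimal Lagrange multiplier, where the estimate becomes scalar. The algorithm never has to find this basis, because $e_Z(s)$ dominates its diagonal counterpart in every basis. We borrow this principle from the integral representations of quantum divergences of \citet{frenkel} and \citet{hirche}.

Finally, a nearly feasible point can be made exactly feasible by a formula that resembles Leon's update. The construction is due to \citet{datta}.

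\begin{lemma}\label{lem:round}
The matrix $Y=(Q+[ZZ^\top-Q]_+)^{-1/2}Z$ lies in $\cB$ and satisfies $\|Q^{1/2}Y-Z\|^2\le2\|Z\|\dist(Z)$.
\end{lemma}

\subsection{The Algorithm and Its Guarantees}

\begin{algorithm}[t]
\caption{Multiscale Spectral Shrinkage}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $X\in\R^{m\times n}$, $Q\succ0$, an integer $J\ge1$
\State $Z_0=Q^{1/2}X$
\For{$k=0,\dots,J^2-1$}
\State $\Pi_{k,j}=\{(1-2^{-j})Z_kZ_k^\top-Q>0\}$ for $j=1,\dots,J$
\State $Z_{k+1}=\frac1J\sum_{j=1}^J(I-2^{-j}\Pi_{k,j})Z_k$\label{line:avg}
\EndFor
\State \textbf{output:} $Y=(Q+[ZZ^\top-Q]_+)^{-1/2}Z$, where $Z=Z_{J^2}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the three lemmas and yields our second main result.

\begin{theorem}\label{thm:fejer}
Let $\epsilon\in(0,1]$ and $J=\lceil3+4\log_2(1/\epsilon)\rceil$. For all $X$ and $Q\succ0$, the following statements hold:
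\begin{enumerate}[label=\bf(\roman*),itemsep=0pt]
\item Algorithm~\ref{alg} returns an $\epsilon$-Fej\'er point. It uses $J^3+3$ symmetric eigendecompositions of order $m$ and $\cO(J^3)$ matrix products.
\item If line~\ref{line:avg} uses one independent, uniformly random index $j$ in place of the average, then $J^2+3$ eigendecompositions suffice, $Y\in\cB$, and $\mathbb{E}\max_{U\in\cB}\big[\|Y-U\|_Q-\|X-U\|_Q\big]\le\epsilon\|X\|_Q$.
\item On rational instances, a variant of Algorithm~\ref{alg} finds an $\epsilon$-Fej\'er point with $\cO(\log^4\cN)$ matrix products and one inversion. In particular, it is polylogarithmic.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:complexity}(i) and~\ref{thm:fejer}(iii) separate the two tasks of Definition~\ref{def:approx} within one model of computation, provided that $\mathsf{PSPACE}\ne\mathsf{EXP}$. The algorithm also handles the two-sided norms $\|X\|_{Q,R}=\|Q^{1/2}XR^{1/2}\|$ of the original Shampoo.

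\begin{corollary}\label{cor:two}
Let $Q,R\succ0$ be scaled so that $\tr Q=\op{R}=1$. Let $\op{X}\le2$ and $\epsilon\in(0,1]$. Then $\cO(\log^3(2n/\epsilon))$ eigendecompositions of order at most $m+n$ suffice to find $Y\in\cB$ with $\|Y-U\|_{Q,R}\le\|X-U\|_{Q,R}+\epsilon$ for all $U\in\cB$.
\end{corollary}

\subsection{Application to Online Optimization}

Replacing the projection by Algorithm~\ref{alg} preserves the regret guarantee of One-sided Shampoo, including its version for moving comparators.

\begin{theorem}\label{thm:regret}
Let $\delta,\eta>0$. In \eqref{eq:shampoo}, replace each projection with an $\epsilon$-Fej\'er point, where $1/\epsilon=3(2+\eta)^2(K+1)$. Then, for all $U_0,\dots,U_K\in\cB$ with path length $\mathcal P=\sum_{k=1}^K\op{U_k-U_{k-1}}$,
\[
\sum_{k=0}^K\ip{G_k}{X_k-U_k}\le\Big(\frac{5+4\mathcal P}{2\eta}+\eta\Big)\tr\Big(\delta^2I+\sum_{k=0}^KG_kG_k^\top\Big)^{1/2}.
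\]
\end{theorem}

For $\eta=1$, an iteration costs $\cO(\log^3(K+2))$ eigendecompositions. This count does not depend on $\delta$, on the dimension, or on the gradients. Leon does not satisfy such a bound. For $m=n=1$, let the gradient be $1$ during the first half of the run and $-1$ during the second. Leon's iterates stay non-positive, so its regret against a comparator that switches once is linear in $K$, whereas Theorem~\ref{thm:regret} gives $\cO(\sqrt K)$.

For a fixed comparator, Leon remains the cheaper method, since it needs one decomposition per iteration. Also, a Fej\'er point need not satisfy the variational inequality of the projection, on which constrained accelerated methods usually rely. That inequality characterizes $\proj_Q(X)$, so Theorem~\ref{thm:complexity} applies to it. This supports the choice of \citet{kovalev} to obtain acceleration from a different regularizer.

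\begin{thebibliography}{99}\small

\bibitem[Adachi et~al.(2017)]{adachi} S.~Adachi, S.~Iwata, Y.~Nakatsukasa, and A.~Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. \emph{SIAM J. Optim.}, 27, 2017.

\bibitem[Allwright(1988)]{allwright} J.~C. Allwright. Positive semidefinite matrices: characterization via conical hulls and least-squares solution of a matrix equation. \emph{SIAM J. Control Optim.}, 26, 1988.

\bibitem[An et~al.(2025)]{an} K.~An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

\bibitem[Bajaj(1988)]{bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.}, 3, 1988.

\bibitem[Bauschke and Borwein(1996)]{bauschke} H.~H. Bauschke and J.~M. Borwein. On projection algorithms for solving convex feasibility problems. \emph{SIAM Review}, 38, 1996.

\bibitem[Borodin(1977)]{borodin} A.~Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.}, 6, 1977.

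\bibitem[Cook(1985)]{cook} S.~A. Cook. A taxonomy of problems with fast parallel algorithms. \emph{Information and Control}, 64, 1985.

\bibitem[Datta and Renner(2009)]{datta} N.~Datta and R.~Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inf. Theory}, 55, 2009.

\bibitem[Dobkin et~al.(1979)]{dobkin} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Inf. Process. Lett.}, 8, 1979.

\bibitem[Duchi et~al.(2011)]{duchi} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.

\bibitem[Frenkel(2023)]{frenkel} P.~E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum}, 7, 2023.

\bibitem[Garber and Kretzu(2022)]{garber} D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. \emph{COLT}, 2022.

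\bibitem[Gelfand and Ponomarev(1969)]{gelfand} I.~M. Gelfand and V.~A. Ponomarev. Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. \emph{Funct. Anal. Appl.}, 3, 1969.

\bibitem[Gillis and Sharma(2018)]{gillis} N.~Gillis and P.~Sharma. A semi-analytical approach for the positive semidefinite Procrustes problem. \emph{Linear Algebra Appl.}, 540, 2018.

\bibitem[Gupta et~al.(2018)]{gupta} V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. \emph{ICML}, 2018.

\bibitem[Hirche and Tomamichel(2024)]{hirche} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. \emph{Commun. Math. Phys.}, 405, 2024.

\bibitem[Jiang et~al.(2026)]{jiang} R.~Jiang, Z.~Mhammedi, M.~Mohri, and A.~Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

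\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem[Kalai et~al.(2014)]{krr} Y.~T. Kalai, R.~Raz, and R.~D. Rothblum. How to delegate computations: the power of no-signaling proofs. \emph{STOC}, 2014. Full version in \emph{J. ACM}, 69, 2022.

\bibitem[Kalai et~al.(2016)]{krregev} Y.~T. Kalai, R.~Raz, and O.~Regev. On the space complexity of linear programming with preprocessing. \emph{ITCS}, 2016.

\bibitem[Kovalev(2026)]{kovalev} D.~Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

\bibitem[Motzkin and Schoenberg(1954)]{motzkin} T.~S. Motzkin and I.~J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6, 1954.

\bibitem[Nie et~al.(2010)]{nie} J.~Nie, K.~Ranestad, and B.~Sturmfels. The algebraic degree of semidefinite programming. \emph{Math. Program.}, 122, 2010.

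\bibitem[Osada(1987)]{osada} H.~Osada. The Galois groups of the polynomials $X^n+aX^l+b$. \emph{J. Number Theory}, 25, 1987.

\bibitem[Serre(1992)]{serre} J.-P. Serre. \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.

\bibitem[Stichtenoth(2009)]{stichtenoth} H.~Stichtenoth. \emph{Algebraic Function Fields and Codes}. Springer, 2nd edition, 2009.

\bibitem[Xie et~al.(2025)]{xie} S.~Xie, T.~Wang, S.~Reddi, S.~Kumar, and Z.~Li. Structured preconditioners in adaptive optimization: A unified analysis. \emph{ICML}, 2025.

\bibitem[Zhang et~al.(2026)]{zhang} Q.~Zhang, J.~Sun, and Y.~Liu. Beyond the matrix sign: Quadratic spectral descent. arXiv:2609.07597, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:hard}}

Throughout this appendix, $a\lesssim b$ means that $a\le\Gamma^{c'}b$ for a universal constant $c'$.

\subsection{Proof of Lemma~\ref{lem:normal}}

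\textbf{Three equations with two terms.}
Let $\Theta=\Diag(1,\dots,d)$ and $\lambda=\Gamma^4$. Consider the following equations for a matrix $H\in\R^{2d\times2d}$ with $d\times d$ diagonal blocks $H_1,H_2$:
\begin{equation}\label{eq:three}
\Theta H_1-H_1\Theta=0,\qquad AH_1\mathbf 1=b,\qquad C^\top H_1C+\lambda H_2=\lambda I-M.
\end{equation}
If $y$ is feasible, then $S=M+C^\top\Diag(y)C$ satisfies $0\preceq S\preceq2\lambda I$. Hence $H=\Diag(\Diag(y),I-S/\lambda)$ solves \eqref{eq:three} and $\op{H}\le1$.

Conversely, suppose that $\op{H}\le1+\zeta$ and that the residuals of \eqref{eq:three} have norm $\lesssim\zeta$. Let $y$ be the diagonal of $H_1$, so that $\|y\|_\infty\le1+\zeta$. The first residual has entries $(i-j)(H_1)_{ij}$, which gives $\|H_1-\Diag(y)\|\lesssim\zeta$. The other two equations then give
\[
\|Ay-b\|\lesssim\zeta,\qquad\|M+C^\top\Diag(y)C-\lambda(I-H_2)\|\lesssim\zeta.
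\]
Since $u^\top(I-H_2)u\ge-\zeta$ for all unit vectors $u$, the vector $y$ is $\xi$-feasible for some $\xi\lesssim\zeta$.

\textbf{Six equations with one term.}
Each equation in \eqref{eq:three} has the form $L^\top HR+L'^\top HR'=F$. For $\widehat H\in\R^{4d\times4d}$, partitioned into blocks of order $2d$, we impose
\[
\widehat H_{[12]}=0,\qquad\widehat H_{[21]}=0,\qquad[I;I]^\top\widehat H\,[I;-I]=0,\qquad[L;L']^\top\widehat H\,[R;R']=F,
\]
where the last equation appears once for each equation in \eqref{eq:three}. We write these six equations as
\begin{equation}\label{eq:six}
L_j^\top\widehat HR_j=F_j,\qquad j=3,\dots,8.
\end{equation}
If $H$ solves \eqref{eq:three}, then $\widehat H=\Diag(H,H)$ solves \eqref{eq:six}. Conversely, suppose that the residuals of \eqref{eq:six} are $\lesssim\zeta$, and let $H=\widehat H_{[11]}$. The first three equations give $\|\widehat H-\Diag(H,H)\|\lesssim\zeta$. The last three then show that the residuals of \eqref{eq:three} are $\lesssim\zeta$. Moreover, $\op{H}\le\op{\widehat H}$.

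\textbf{Eight diagonal blocks.}
Let $\Sigma_1=\Sigma_2=I_{4d}$, and for $j=3,\dots,8$ define
\[
\Omega_j=\Diag(L_j,R_j),\quad
\Sigma_j=\begin{pmatrix}L_j^\top L_j&F_j\\F_j^\top&R_j^\top R_j\end{pmatrix},\quad
\Omega=[\Omega_3,\dots,\Omega_8],\quad N=[\Omega;-I].
\]
The matrix $\Omega$ has $8d$ rows and $3\cdot4d+2d+(d+1)+2d$ columns. Thus $m=25d+1$, and $\|\Sigma\|,\|N\|\lesssim1$.

If \eqref{eq:sdp} is feasible, take a solution of \eqref{eq:six} with $\op{\widehat H}\le1$. Then
\[
G=\begin{pmatrix}I&\widehat H\\\widehat H^\top&I\end{pmatrix}\succeq0,
\]
and $P=[I,\Omega]^\top G\,[I,\Omega]$ solves \eqref{eq:normal}. This proves (i).

For (ii), write $P=\left(\begin{smallmatrix}G&P'\\P'^\top&P''\end{smallmatrix}\right)$ with $G$ of order $8d$, and set $\widehat H=P_{[12]}$. Since $P\succeq0$, we have $\op{\widehat H}^2\le\op{P_{[11]}}\op{P_{[22]}}\le(1+\zeta)^2$. The two blocks of $PN$ are $G\Omega-P'$ and $P'^\top\Omega-P''$. Therefore
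\[
\|\Omega^\top G\Omega-P''\|=\|(G\Omega-P')^\top\Omega+(P'^\top\Omega-P'')\|\lesssim\zeta.
\]
Taking diagonal blocks gives $\|\Omega_j^\top G\Omega_j-\Sigma_j\|\lesssim\zeta$ for $j\ge3$. The upper right corner of this difference is $L_j^\top\widehat HR_j-F_j$. The two converse statements above now apply, with $y_i=\widehat H_{ii}=P_{i,4d+i}$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Substitute $Y=I-D^{-1}WD^{-1}$. The constraint $Y^\top Y\preceq I$ becomes
\begin{equation}\label{eq:W}
W+W^\top\succeq W^\top D^{-2}W.
\end{equation}
The objective becomes
\begin{align*}
\|X-Y\|_Q^2
&\by{a}{=}\|D(W-\tfrac12\Sigma)D^{-1}+D^{-1}NN^\top D\|^2\\
&\by{b}{=}\underbrace{\sum_{i,j}t^{2(i-j)}\|(W-\tfrac12\Sigma)_{[ij]}\|^2+\tr\big(N^\top(W+W^\top)N\big)}_{\phi(W)}+\mathrm{const},
\end{align*}
where (a) uses \eqref{eq:instance}, and (b) uses $\ip{DBD^{-1}}{D^{-1}B'D}=\ip{B}{B'}$. Both terms of $\phi$ are non-negative when $W+W^\top\succeq0$.

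Let $P^\circ$ solve \eqref{eq:normal}, so that $\|P^\circ\|\le\tr P^\circ=\tr\Sigma\le\beta$. Let $T$ be its strictly upper block-triangular part, and put $W^\circ=\frac12\Sigma+T+t^{-2}I$. Then $\op{W^\circ}\le\beta+1\le t$, and hence
\[
W^\circ+W^{\circ\top}=P^\circ+2t^{-2}I\succeq t^{-6}I\succeq W^{\circ\top}D^{-2}W^\circ.
\]
Thus $W^\circ$ satisfies \eqref{eq:W}. For $W^*=D(I-Y^*)D$, we obtain
\[
\phi(W^*)\by{a}{\le}\phi(W^\circ)\by{b}{\le}t^{-2}\|T\|^2+mt^{-4}+2t^{-2}\|N\|^2\le4\beta^2t^{-2},
\]
where (a) uses the optimality of $Y^*$, and (b) uses $P^\circ N=0$ and $t^{2(i-j)}\le t^{-2}$ for $i<j$.

By \eqref{eq:W}, $P=W^*+W^{*\top}\succeq0$. Bounding each term of $\phi(W^*)$ separately gives
\[
\sum_j\|P_{[jj]}-\Sigma_j\|^2\le16\beta^2t^{-2},\qquad\tr(N^\top PN)\le4\beta^2t^{-2}.
\]
The first inequality proves the claim about the diagonal blocks. It also gives $\op{P}\le\tr P\le\beta+4\beta\sqrt m/t\le3\beta$. Hence $\|PN\|^2\le\op{P}\tr(N^\top PN)\le12\beta^3t^{-2}\le16\beta^4t^{-2}$.\qed

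\subsection{Proof of Theorem~\ref{thm:universal}}

By Lemma~\ref{lem:normal}, we can take $\beta\lesssim1$ in Lemma~\ref{lem:key}, and $t\ge2\beta$ holds when $c$ is large. From \eqref{eq:instance}, we have $\kappa=t^{28}$ and
\[
\op{X-I}\le\tfrac12\beta t^{-8}+t^{-12}\beta t^{11}\le2\beta/t,
\]
which proves (i) for large $c$.

Suppose that \eqref{eq:sdp} is feasible. For $Y=Y^*$, the right-hand side of \eqref{eq:readout} equals the entry $P_{i,4d+i}$ of the matrix in Lemma~\ref{lem:key}. By Lemma~\ref{lem:normal}(ii), this vector is $\xi'$-feasible with $\xi'\lesssim1/t$. For a $t^{-48}$-projection $Y$, inequality \eqref{eq:close} gives
\[
\|Y-Y^*\|^2\le3t^{-48}\kappa\|X\|^2\le12m\,t^{-20}.
\]
Replacing $Y^*$ by $Y$ therefore moves the vector \eqref{eq:readout} by $\lesssim1/t$. So it is $\xi''$-feasible with $\xi''\lesssim1/t$, and $\xi''\le\xi$ for large $c$.\qed

\subsection{Proof of Theorem~\ref{thm:complexity}}

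An integer linear system in variables $x_i\in[0,1]$ takes the form \eqref{eq:sdp}, with $M=C=0$ and integer data, after substituting $y=2x-\mathbf 1$, doubling the equations, and padding. When $t$ is a power of two, the instance \eqref{eq:instance} is obtained by a constant number of integer matrix operations and binary shifts. This takes logarithmic space. With $\epsilon=t^{-48}$, the magnitude of the instance is $t^{\cO(1)}$.

\textbf{Part (i).}
In a one-round multi-prover proof, a strategy assigns a distribution $p(\cdot\,|\,q)$ over tuples of answers to each tuple of questions $q$. It is \emph{$\theta$-no-signaling} if, for every set $S$ of provers and all $q,q'$ that agree on $S$, the marginals of $p(\cdot\,|\,q)$ and $p(\cdot\,|\,q')$ on $S$ are within $\theta$ in total variation. We use the following theorem of \citet{krr}.

\begin{quote}
Every language in $\mathsf{EXP}$ has a one-round multi-prover proof with a probabilistic polynomial-time verifier such that, for some polynomial $\pi$, the following holds. Each word $w$ in the language is accepted with probability one under some strategy of non-communicating provers. Each other word $w$ is accepted with probability at most $1/2$ under every $2^{-\pi(|w|)}$-no-signaling strategy.
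\end{quote}

Fix such a language and a word $w$. Consider the linear system in the variables $p(a\,|\,q)\in[0,1]$ that expresses normalization, exact equality of the above marginals, and acceptance with probability one. Multiply the last equation by the number of random strings of the verifier. Then the data are integers, $\Gamma\le2^{\mathrm{poly}(|w|)}$, and each coefficient is computable in polynomial space.

If $w$ is in the language, the system is feasible. On the other hand, take any $\xi$-feasible point with $\xi\le1/(2d)$, clip its coordinates $p(a\,|\,q)$ to $[0,1]$, and normalize them. This changes each coordinate by $\cO(d\xi)$. The result is an $\cO(d^3\xi)$-no-signaling strategy that is accepted with probability $1-\cO(d^2\xi)$. Hence, for a suitable $\xi=2^{-\mathrm{poly}(|w|)}$, no $\xi$-feasible point exists when $w$ is outside the language.

Apply Theorem~\ref{thm:universal} with $t=2^{\mathrm{poly}(|w|)}$, run the assumed method, and accept if and only if the vector \eqref{eq:readout} is $\xi$-feasible. This decides the language. Each stage needs space polynomial in $|w|$, because $\log\cN\le\mathrm{poly}(|w|)$. We compose the stages by recomputing the bits of intermediate results on demand. Thus the language is in $\mathsf{PSPACE}$.

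\textbf{Part (ii).}
We reduce from the evaluation of a NAND circuit with nodes $1,\dots,s$ in topological order. Fix the variables of the input nodes to their values. For each gate $g$ with inputs $a,b$, impose
\[
x_g+x_a-1=z_{g,1},\qquad x_g+x_b-1=z_{g,2},\qquad2-x_a-x_b-x_g=z_{g,3},
\]
with all variables in $[0,1]$. The true values of the nodes extend to a feasible point.

At a $\xi$-feasible point, let $\Delta_g$ be the distance from $x_g$ to the true value of node $g$. For input nodes, $\Delta_g\le\xi$. If a gate has value $1$, then one of its inputs, say $a$, has value $0$, so $1-\Delta_a-\xi\le x_g\le1+\xi$. If it has value $0$, then $-\xi\le x_g\le\Delta_a+\Delta_b+\xi$. By induction, $\Delta_g\le(2^g-1)\xi$. Take $\xi=2^{-s-2}$ and $t=2^{\cO(s)}$. By Theorem~\ref{thm:universal}, the sign of the corresponding coordinate of \eqref{eq:readout} gives the output of the circuit. The instance has polynomial bit length.\qed

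\subsection{Proof of Theorem~\ref{thm:galois}}

Let $p=2^s$, and let $\alpha\in(1,2)$ be the unique positive root of $z^p-z-1$. We use three known facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item The polynomial $z^p-z-1$ is irreducible over $\QQ$ and has Galois group $S_p$ \citep{osada}.
\item In a finite Galois extension of $\QQ(T)$, the residue field of a place above $T=\infty$ is Galois over $\QQ$, and its Galois group is a quotient of the decomposition group of that place \citep[Section~3.8]{stichtenoth}.
\item Let $\Phi\in\QQ[T,z]$ be irreducible, of positive degree in $z$. For infinitely many positive integers $t$, the polynomial $\Phi(t,z)$ is irreducible, and its Galois group over $\QQ$ is isomorphic to that of $\Phi$ over $\QQ(T)$. This is Hilbert's irreducibility theorem \citep[Chapter~3]{serre}.
\end{enumerate}
Say that a finite group \emph{involves} the alternating group $A_p$ if $A_p$ is a quotient of one of its subgroups. Since $A_p$ is simple, the groups that do not involve it are closed under subgroups, quotients, and extensions.

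\textbf{A semidefinite program that determines $\alpha$.}
Consider variables $x_0,\dots,x_s,u_0,\dots,u_s\in[-3,3]$ with
\[
x_{i+1}\ge x_i^2,\quad u_{i+1}\ge u_i^2,\quad x_s\le1+x_0,\quad
\begin{pmatrix}x_0&1\\1&u_0\end{pmatrix}\succeq0,\quad
\begin{pmatrix}1-u_s&1\\1&1+u_0\end{pmatrix}\succeq0.
\]
These are $\cO(s)$ linear matrix inequalities of order at most two. They therefore form a rational problem \eqref{eq:sdp} with $d=\cO(s)$ and $y_1=x_0/3$. The point $x_i=\alpha^{2^i}$, $u_i=\alpha^{-2^i}$ is feasible.

At any feasible point, $x_0,u_0>0$ and $x_0^p\le1+x_0$, so $x_0\le\alpha$. Also $u_0^p\le u_s\le u_0/(1+u_0)$, which gives $1/u_0\ge\alpha$. Since $x_0\ge1/u_0$, we conclude that $x_0=\alpha$.

Let $g(t)$ be the first coordinate of \eqref{eq:readout}, evaluated at the exact projection. By Theorem~\ref{thm:universal} and compactness, $g(t)\to\alpha/3$ as $t\to\infty$.

\textbf{Passing from the limit to a finite $t$.}
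By quantifier elimination, $g$ is semialgebraic over $\QQ$. Hence there is an irreducible $\Phi\in\QQ[T,z]$ with $\Phi(t,g(t))=0$ for all large $t$. The field $\QQ(T)[z]/(\Phi)$ is thereby identified with a field of germs of semialgebraic functions at $+\infty$. Taking limits defines a place of this field above $T=\infty$, whose residue field contains $\alpha$. Extend this place to the splitting field of $\Phi$.

By (F1) and (F2), the Galois group of $\Phi$ involves $A_p$. By (F3), there is a large integer $t$ such that the Galois group of the minimal polynomial of $g(t)$ over $\QQ$ involves $A_p$. For this $t$, the instance \eqref{eq:instance} is rational.

\textbf{Solvable numbers.}
Let $r=p-1$. Neither $S_r$ nor any solvable group involves $A_p$. Consider a tower $\mathbb K_0\subset\mathbb K_1\subset\cdots$ as in the definition of $r$-solvability, and let $\mathbb L_i$ be the normal closure of $\mathbb K_i$ over $\QQ$. The field $\mathbb L_{i+1}$ lies in the field obtained from $\mathbb L_i$ by splitting all conjugates of the polynomial used at that step. Over $\mathbb L_i$, each of these polynomials has a Galois group that is solvable or embeds in $S_r$. Hence $\operatorname{Gal}(\mathbb L_{i+1}/\mathbb L_i)$ does not involve $A_p$, and by induction neither does $\operatorname{Gal}(\mathbb L_{i+1}/\QQ)$.

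It follows that $g(t)$ is not $r$-solvable. Since the $r$-solvable numbers form a field, one of the two entries of the projection that define $g(t)$ is not $r$-solvable either. The claim for smaller $r$ follows.\qed

\section{Proofs for Section~\ref{sec:easy}}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $a=\ip{\Pi}{ZZ^\top}$. Then
\begin{align*}
\|(I-s\Pi)Z-V\|^2-\|Z-V\|^2
&=-2sa+s^2\|\Pi Z\|^2+2s\ip{\Pi^{1/2}Z}{\Pi^{1/2}V}\\
&\by{a}{\le}-2sa+s^2a+s(1-s)a+\tfrac{s}{1-s}\ip{\Pi}{VV^\top}\\
&\by{b}{\le}-s\ip{\Pi}{H_Z(s)},
\end{align*}
where (a) uses $\Pi^2\preceq\Pi$ and Young's inequality, and (b) uses $VV^\top\preceq Q$.\qed

\subsection{Proof of Lemma~\ref{lem:error}}

The map $V\mapsto VV^\top-Q$ is convex in the L\"owner order and is negative definite at $V=0$. By Lagrange duality, there is $\Lambda\succeq0$ such that
\begin{equation}\label{eq:dual}
\dist^2(Z)=\min_{V\in\R^{m\times n}}\big[\|V-Z\|^2+\ip{\Lambda}{VV^\top-Q}\big].
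\end{equation}
Let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $\Lambda$. Put $a_i=u_i^\top ZZ^\top u_i$ and $b_i=u_i^\top Qu_i>0$, and define
\[
V=\sum_i\sqrt{b_i/\max\{a_i,b_i\}}\;u_iu_i^\top Z.
\]
Then $u_i^\top VV^\top u_i\le b_i$ for all $i$, so $\ip{\Lambda}{VV^\top-Q}\le0$.

For $a>b>0$, the inequality $\ln x\le2(\sqrt x-1)$ gives
\begin{equation}\label{eq:scalar}
\int_0^1\Big[a-\frac{b}{1-s}\Big]_+\mathrm{d}s=a-b-b\ln\frac ab\ge(\sqrt a-\sqrt b)^2.
\end{equation}
Therefore
\[
\dist^2(Z)\by{a}{\le}\sum_i[\sqrt{a_i}-\sqrt{b_i}]_+^2
\by{b}{\le}\int_0^1\sum_i[u_i^\top H_Z(s)u_i]_+\,\mathrm{d}s
\by{c}{\le}\int_0^1e_Z(s)\,\mathrm{d}s,
\]
where (a) substitutes $V$ into \eqref{eq:dual}, (b) uses \eqref{eq:scalar}, and (c) uses $[u^\top Hu]_+\le u^\top[H]_+u$.

Since $e_Z(s)=\max_{0\preceq\Pi\preceq I}\ip{\Pi}{H_Z(s)}$, the function $e_Z$ is non-increasing and bounded by $\|Z\|^2$. Its integral over $[2^{-j},2^{1-j})$ is thus at most $2^{-j}e_Z(2^{-j})$, and its integral over $(0,2^{-J})$ is at most $2^{-J}\|Z\|^2$.\qed

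\subsection{Proof of Lemma~\ref{lem:round}}

Let $\Delta=[ZZ^\top-Q]_+$ and $S=(Q+\Delta)^{1/2}$. Since $ZZ^\top\preceq S^2$, we have $Y=S^{-1}Z\in\cB$. Let $\Pi=\{ZZ^\top-Q>0\}$, and let $V$ be the point of $\cE$ nearest to $Z$. Then
\begin{align*}
\|Z-Q^{1/2}Y\|^2&=\|(S-Q^{1/2})Y\|^2\by{a}{\le}\|S-Q^{1/2}\|^2\by{b}{\le}\ip{S-Q^{1/2}}{S+Q^{1/2}}=\tr\Delta\\
&=\ip{\Pi}{ZZ^\top-Q}\by{c}{\le}\|\Pi Z\|^2-\|\Pi V\|^2\by{d}{\le}2\ip{\Pi Z}{\Pi(Z-V)}\le2\|Z\|\dist(Z),
\end{align*}
where (a) uses $\op{Y}\le1$, (b) uses $S\succeq Q^{1/2}\succeq0$, (c) uses $VV^\top\preceq Q$, and (d) uses the convexity of the squared norm.\qed

\subsection{Proof of Theorem~\ref{thm:fejer}}

Let $\rho=\|X\|_Q$ and $d_k=\dist(Z_k)$. Each iteration multiplies $Z_k$ by a contraction, and $0\in\cE$. Hence $d_k\le\|Z_k\|\le\rho$.

\textbf{Part (i).}
For every $V\in\cE$, Lemma~\ref{lem:step} and the convexity of the squared norm give
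\begin{equation}\label{eq:progress}
\|Z_{k+1}-V\|^2\le\|Z_k-V\|^2-\frac1J\sum_{j=1}^J2^{-j}e_{Z_k}(2^{-j}).
\end{equation}
Take $V$ to be the point of $\cE$ nearest to $Z_k$ and apply Lemma~\ref{lem:error}. This yields
\begin{equation}\label{eq:rec}
d_{k+1}^2\le\Big(1-\frac1J\Big)d_k^2+\frac{2^{-J}\rho^2}{J},
\qquad\text{so}\qquad d_{J^2}^2\le(e^{-J}+2^{-J})\rho^2\le2^{1-J}\rho^2.
\end{equation}
By Lemma~\ref{lem:round}, $Y\in\cB$. For $U\in\cB$ and $V=Q^{1/2}U$, we obtain
\[
\|Y-U\|_Q\le\|Z_{J^2}-V\|+\|Q^{1/2}Y-Z_{J^2}\|
\by{a}{\le}\|X-U\|_Q+\sqrt{2\rho\,d_{J^2}}
\by{b}{\le}\|X-U\|_Q+2^{(3-J)/4}\rho,
\]
where (a) uses \eqref{eq:progress} and Lemma~\ref{lem:round}, and (b) uses \eqref{eq:rec}. The last term is at most $\epsilon\rho$. The loop takes $J^3$ eigendecompositions, $Q^{1/2}$ takes one, and the output takes two.

\textbf{Part (ii).}
By Lemma~\ref{lem:step}, the distance to each $V\in\cE$ is non-increasing for every choice of the indices. Hence step (a) above holds for every outcome. Inequality \eqref{eq:progress} holds in conditional expectation, so \eqref{eq:rec} holds for $\mathbb{E}\,d_k^2$. It remains to use $\mathbb{E}\sqrt{d_{J^2}}\le(\mathbb{E}\,d_{J^2}^2)^{1/4}$.

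\textbf{Part (iii).}
We may assume that $X\ne0$. The polynomial $\psi(x)=(3x-x^3)/2$ is odd and maps $(0,1]$ into itself. For $x\in(0,1]$,
\[
\frac{1-\psi(x)}{\psi(x)}=\frac{1-x}{x}\cdot\frac{2-x-x^2}{3-x^2}\le\frac23\cdot\frac{1-x}{x}.
\]
Its $l$-th iterate $\psi_l$ therefore satisfies $x(1-\psi_l(x))\le(2/3)^l$.

Let $h=\rho^2+2\tr Q$, which bounds $\op{H}$ for $H=H_{Z_k}(2^{-j})$. Replace $\Pi_{k,j}$ by $\Pi=\frac12(I+\psi_l(H/h))$. Then $0\preceq\Pi\preceq I$ and $\ip{\Pi}{H}\ge\tr[H]_+-mh(2/3)^l$. Since $h/\rho^2\le\cN^{\cO(1)}$, this loss is at most $2^{-J}\rho^2$ for some $l=\cO(J+\log\cN)$.

The right-hand side of \eqref{eq:progress} then grows by at most $2^{-J}\rho^2/J$. Repeating the argument of part (i), we get
\[
d_{J^2}^2\le3\cdot2^{-J}\rho^2,\qquad\|Z_{J^2}-V\|^2\le\|Z_0-V\|^2+J2^{-J}\rho^2\quad\text{for all }V\in\cE.
\]
The matrix $Y'=Q^{-1/2}Z_{J^2}$ satisfies $\op{Y'}\le1+d_{J^2}/\sqrt{\lambda_{\min}(Q)}$, and $\rho^2/\lambda_{\min}(Q)\le\kappa\|X\|^2\le\cN^{\cO(1)}$. We can therefore choose $J=\cO(\log\cN)$ so that $\op{Y'}\le1+\epsilon/2$ and $J2^{-J}\le\epsilon^2/4$. The output $Y=Y'/(1+\epsilon/2)$ lies in $\cB$ and satisfies $\|Y-Y'\|_Q\le\epsilon\rho/2$. Hence it is an $\epsilon$-Fej\'er point. The number of products is $\cO(J^3l)$.\qed

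\subsection{Proof of Corollary~\ref{cor:two}}

Let $\theta=\epsilon^2/8$, $q=9/\theta^2$, and $\widetilde Q=\Diag(Q,qI_n)$. For $U\in\R^{m\times n}$, define $\widetilde U=[UR^{1/2};(I-R)^{1/2}]$. If $U\in\cB$, then $\widetilde U^\top\widetilde U\preceq I$. Moreover, $\|\widetilde X-\widetilde U\|_{\widetilde Q}=\|X-U\|_{Q,R}$ and $\|\widetilde X\|_{\widetilde Q}^2\le4+qn$.

Apply Theorem~\ref{thm:fejer}(i) to $\widetilde X$ and $\widetilde Q$ with accuracy $\epsilon/(2\sqrt{4+qn})$. We obtain a contraction $[Y_1;Y_2]$ such that, for all $U\in\cB$,
\begin{equation}\label{eq:lift}
\|Y_1-UR^{1/2}\|_Q^2+q\|Y_2-(I-R)^{1/2}\|^2\le(\|X-U\|_{Q,R}+\epsilon/2)^2.
\end{equation}
Taking $U=0$ gives $\|Y_2-(I-R)^{1/2}\|\le3/\sqrt q=\theta$. Hence $Y_1^\top Y_1\preceq I-Y_2^\top Y_2\preceq R+2\theta I$, and $Y=Y_1(R+2\theta I)^{-1/2}$ lies in $\cB$. Finally,
\[
\|YR^{1/2}-Y_1\|_Q\le\sqrt{\tr Q}\;\op{(R+2\theta I)^{1/2}-R^{1/2}}\le\sqrt{2\theta}=\epsilon/2.
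\]
Combining this with \eqref{eq:lift} proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}

We follow the standard analysis of projected online gradient descent. Let $\tau=\tr Q_K$, $Q_{-1}=\delta I$, and $X_k'=X_k-\eta Q_k^{-1}G_k$. Since $G_kG_k^\top\preceq Q_k^2$, we have $\op{X_k'}\le1+\eta$. Thus $\|X_k'\|_{Q_k}$ and $\|X_k'-U_k\|_{Q_k}$ are at most $(2+\eta)\sqrt\tau$. Squaring the Fej\'er inequality and using the choice of $\epsilon$, we get
\[
\|X_{k+1}-U_k\|_{Q_k}^2\le\|X_k-U_k\|_{Q_k}^2-2\eta\ip{G_k}{X_k-U_k}+\eta^2\|G_k\|_{Q_k^{-1}}^2+\frac{\tau}{K+1}.
\]
Summing over $k$ gives
\begin{align*}
2\eta\sum_{k=0}^K\ip{G_k}{X_k-U_k}
&\le\|X_0-U_0\|_{Q_0}^2+\sum_{k=1}^K\big[\|X_k-U_k\|_{Q_k}^2-\|X_k-U_{k-1}\|_{Q_{k-1}}^2\big]\\
&\qquad+\eta^2\sum_{k=0}^K\ip{Q_k^{-1}}{Q_k^2-Q_{k-1}^2}+\tau\\
&\by{a}{\le}4\tr Q_0+\sum_{k=1}^K\big[4\tr(Q_k-Q_{k-1})+4\tau\op{U_k-U_{k-1}}\big]+2\eta^2\tau+\tau\\
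&=(5+4\mathcal P+2\eta^2)\tau,
\end{align*}
where (a) uses $X_k,U_k\in\cB$, $Q_k\succeq Q_{k-1}$, and the inequality $\ip{Q_k^{-1}}{Q_k^2-Q_{k-1}^2}\le2\tr(Q_k-Q_{k-1})$, which follows from the concavity of $S\mapsto\tr S^{1/2}$.\qed

\end{document}
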